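\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Power of Yield Signs: Bounded Expected Delay for Random Traffic at a Crossing of One-Way Highways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Schemes that keep delay from accumulating across a grid of intersections typically rely on communication or on a shared clock, as the parity heuristic of Dasler and Mount does. We ask what can be done when each intersection has nothing but a fixed yield sign.

We are given two crossing one-way highways with $m$ lanes each. Unit-length vehicles travel straight through, arriving independently at random at fixed positive rates $p$ and $q$ per lane. The load $p+q$ may be anything below the capacity $1$. The lanes are equally spaced, at a distance exceeding a constant that depends on the rates. If one highway has the right of way throughout, the expected delay on the other is $\Omega(m)$.

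We prove three results about the steady state. First, a simple placement of the signs gives, with high probability, a maximum delay of $O(\log T)$ over any $T\ge m$ steps, which is within a constant factor of the best offline schedule. Second, the same upper bound holds for divided two-way highways whose lanes are logarithmically far apart. Finally, our main result is a placement for one-way highways under which the expected delay of every vehicle is bounded by a constant, however many lanes it crosses.
\end{abstract}

\section{Introduction}

When two multi-lane roads cross without traffic lights, a vehicle must negotiate each lane of the other road in turn. If every lane has a fixed chance of holding it up, then its delay grows with the number of lanes. Much of the appeal of automated traffic control is that coordination can prevent this accumulation. Dasler and Mount \cite{DM} showed that exact coordination is NP-hard. They then sought a rule that is local, that stops a vehicle only to avert a collision, and that steers traffic into a state in which no more stops are needed. Their \emph{parity heuristic} awards the right of way by the parity of position and time. It requires a clock common to all intersections, and the state it aims for has room only for lanes that are at most half full.

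In this paper we show that, for random traffic on one-way roads with long enough blocks, delay can be kept bounded without either limitation. It suffices to decide once and for all which lane yields at each intersection. There is no clock, memory or communication, and the same signs serve a whole range of arrival rates. The timing information is carried by the vehicles themselves: lanes that yield to the same cross traffic fall into step with one another.

Prior work on traffic that flows without stopping has mostly imposed a timetable. With a clock, a green wave serves two one-way roads with constant expected delay. De Carufel et al.\ \cite{DeCarufel} give constant-delay schedules for trains on lattice lines, and Lin et al.\ \cite{Lin} develop a preset rhythm for one-way grids. Reservation systems \cite{DresnerStone} and the platoon algorithms of Besa Vial et al.\ \cite{Besa} use a controller that is told about approaching vehicles. Closer to our question is work on \emph{self-organization}, which has been studied by simulation for the cellular automaton of Biham, Middleton, and Levine \cite{BML} and for adaptive traffic lights \cite{Gershenson}. Hilhorst and Appert-Rolland \cite{Hilhorst} simulate a crossing of two wide one-way streets. For the automaton, jamming has been proved at high density \cite{AHM}, and free flow at a density that tends to zero as the grid grows \cite{AustinBenjamini}. We know of no earlier proof that a memoryless, clockless rule achieves even sublinear delay at a fixed positive load.

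Several of our tools are standard. Departures from queues in series are described by an optimal path formula \cite{GlynnWhitt}, which is familiar in traffic theory as well \cite{Daganzo}. Mountford and Prabhakar \cite{MP} showed that two streams of equal rate sent through the same long series of memoryless servers become coupled, and this suggested our first placement. We must control a very large number of streams at once, and for this we use a path-crossing comparison of the kind found in last-passage percolation \cite{CatorPimentel}.

After defining the problem in Section~\ref{sec:def} and describing a single lane in Section~\ref{sec:lane}, we prove three results. All concern the steady state under independent random arrivals below capacity. In Section~\ref{sec:oneway} we show that, for one-way highways with a large constant block length, giving the right of way to logarithmically many lanes achieves the optimal order of maximum delay with high probability. In Section~\ref{sec:twoway} we extend the upper bound to divided highways with logarithmic block length. In Section~\ref{sec:mean} we return to one-way highways and constant block length, and give a different placement whose expected delay is independent of the number of lanes. The constant in this last result is very large, so it should be read as a statement about growth. We do not treat turning vehicles, or grids in which opposite directions alternate an unbounded number of times.

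\section{Problem Definition}\label{sec:def}

We use the continuous model of \cite{DM}, with unit lengths, unit speed limit and integer data. A \emph{crossing} has $m\ge2$ horizontal lanes $y=b,2b,\ldots,mb$ and $m$ vertical lanes $x=b,2b,\ldots,mb$. The integer $b$ is the \emph{block length}. Except in Section~\ref{sec:twoway}, the lanes run east and north.

A vehicle is an open unit segment in its lane, and at integer times it covers an edge of the integer grid. In each step it either stays or advances to the next edge, \emph{passing} the grid point in front of it. Its \emph{delay} is the number of steps in which it stays. Lanes have no width, so a stopped vehicle does not obstruct a crossing lane. Queues do occupy space, and may reach back through earlier intersections of their own lane.

A \emph{placement} specifies which lane yields at each intersection.
\begin{description}
\item[Yield Rule:] A vehicle advances unless the vehicle on the next edge stays, or its lane yields at the point in front of it and a crossing vehicle passes that point in the same step.
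\end{description}

Vehicles approach from far upstream at full speed. For each lane and each step, independently, a vehicle is due at the lane's first intersection with probability $p$ if the lane is horizontal and $q$ if it is vertical. No intersection can sustain $p+q>1$. We fix $\eps>0$ and assume throughout that
\begin{equation}\label{eq:rates}
p\ge\eps,\qquad q\ge\eps,\qquad p+q\le1-\eps .
\end{equation}
Constants, including those in $O$ and $\Omega$, depend only on $\eps$ unless noted otherwise. Statements about the delay of a vehicle are conditional on its being present.

In all our placements the lanes can be ordered so that each yields only to earlier ones. The \emph{steady state} is defined in this order, following Loynes \cite{Loynes}. Given the earlier lanes, the motion of a lane is the limit, as $T\to\infty$, of its motion when the vehicles due before step $-T$ are discarded. Our proofs show that the limiting delays are finite. A lane that yields nowhere is called \emph{undisturbed}.

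Two simple bounds provide a baseline. The first concerns the one-sided policy of \cite{DM}, in which one road has priority over the other.

\begin{proposition}\label{prop:base}
(a) If the horizontal lanes yield everywhere, each horizontal vehicle has expected delay at least $qm$.
(b) With probability $1-o(1)$ as $T\to\infty$, every collision-free schedule for the vehicles due in $T$ given consecutive steps has maximum delay $\Omega(\log T)$.
\end{proposition}

\begin{proof}
(a) When the vehicle first faces an intersection, a vertical vehicle is about to pass it with probability $q$, independently of what the horizontal lane has met so far.

(b) Let $j=\lfloor \log T/(4\log(1/\eps))\rfloor$. A stretch of $j$ steps brings $2j$ vehicles to the point $(b,b)$ with probability at least $\eps^{2j}\ge T^{-1/2}$. With probability $1-o(1)$ this happens in one of $\lfloor T/j\rfloor$ disjoint stretches, and then one of these vehicles is delayed by at least $j$.
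\qed
\end{proof}

We will use three standard facts.
\begin{description}
\item[(F1)] If a function of $n$ independent variables changes by at most $d$ when any one variable is changed, then it exceeds its mean by $z$ or more with probability at most $\exp(-2z^2/(nd^2))$ \cite{McDiarmid}.
\item[(F2)] For a stationary sequence of events of probability $\xi$, the probability that, for some $j$, more than $zj$ of the first $j$ occur is at most $\xi/z$. This is the maximal ergodic inequality.
\item[(F3)] There is a constant $\gamma>0$ such that the larger of two independent binomial variables with parameters $n\ge1$ and $\pi\in[\eps,1-\eps]$ has mean at least $\pi n+\gamma\sqrt n$.
\end{description}

\section{Motion of a Yielding Lane}\label{sec:lane}

When a vehicle passes the point $(x,y)$ in step $t$, we say that it does so at \emph{level} $t-x-y$. A vehicle keeps its level while it moves, and each step of delay raises the level by one. An eastbound and a northbound vehicle compete for an intersection exactly when they reach it at the same level. Everything below is a shift-invariant function of arrivals that are independent from level to level, and is therefore stationary and ergodic.

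Consider one lane, say an eastbound one. An \emph{obstacle} is a pair $(x,s)$ such that the lane yields at $x$ and a crossing vehicle passes there at level $s$. A \emph{chain} is a sequence of obstacles $(x_1,s_1),(x_2,s_2),\ldots$ with
\begin{equation}\label{eq:chain}
s_{j+1}-s_j~\ge~1+\max(0,\,x_j-x_{j+1}).
\end{equation}
Every subsequence of a chain is a chain. Let $L(r,s)$ be the length of a longest chain with levels in $(r,s]$. Let $a(r,s)=a(s)-a(r)$ be the number of the lane's vehicles with initial level in $(r,s]$. Define
\[
G(r,s)=s-r-L(r,s),\qquad \Phi(r,s)=a(r,s)-G(r,s).
\]
Intuitively, $G$ is the service that the obstacles leave available, and $\Phi$ is the excess of demand over service. Note that $|\Phi(r,s)|\le s-r$ and that $\Phi$ is subadditive over adjacent intervals. Also, $G(r,s)-G(r,s-1)\in\{0,1\}$.

The \emph{output} of the lane is the set of levels that its vehicles have after its last yield sign. The \emph{backlog} $B(s)$ is the number of vehicles with initial level at most $s$ and final level greater than $s$. The \emph{reach} is
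\[
\rho(s)=\sup\{n\ge0 : \Phi(s-n,s)\ge0\}.
\]
We omit $s$ when only the distribution matters.

Let $h(x,s)$ count the vehicles that pass $x$ at level at most $s$, normalized so that $h(x,s)=a(s)$ when there are no delays. Form a planar directed graph on the pairs $(x,s)$, with three arcs entering each. The arc from $(x-1,s)$ costs $0$. The arc from $(x+1,s-1)$ costs $1$. The arc from $(x,s-1)$ costs $0$ if $(x,s)$ is an obstacle, and $1$ otherwise.

\begin{lemma}\label{lem:path}
For $x\ge0$, $h(x,s)$ is the minimum, over $r\le s$ and paths from $(0,r)$ to $(x,s)$, of $a(r)$ plus the cost of the path. Beyond the last yield sign it equals
\begin{equation}\label{eq:out}
h(s)=\min_{r\le s}\bigl(a(r)+G(r,s)\bigr),\qquad\text{and so}\qquad B(s)=\max_{r\le s}\Phi(r,s).
\end{equation}
Moreover, for $r\le r'<s$,
\begin{equation}\label{eq:monge}
G(r',s)-G(r',s-1)~\le~G(r,s)-G(r,s-1).
\end{equation}
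\end{lemma}

\begin{proof}
A vehicle passes $x$ in a given step exactly when it is on the edge before $x$, there is no obstacle, and the edge after $x$ is empty or is being vacated. In terms of levels,
\[
h(x,s)=\min\bigl\{h(x-1,s),\ h(x,s-1)+\chi,\ h(x+1,s-1)+1\bigr\},
\]
where $\chi$ is $0$ at an obstacle and $1$ elsewhere. Suppose that the vehicles of level at most $-T$ are discarded. Then $h(x,s)=a(s)$ if $s\le-T$ or $x$ is far enough upstream. Unrolling the recurrence gives the path formula with $r\ge-T$, since the part of a path with $x<0$ can be projected onto $x=0$ at the same cost. Now let $T\to\infty$.

The cost of a path is the number of levels it spans minus the number of obstacle arcs it uses. These obstacles form a chain, and every chain is used by some path. This gives (\ref{eq:out}).

For (\ref{eq:monge}), take paths realizing $G(r,s)$ and $G(r',s-1)$ across a vertical strip that contains all the obstacles. By planarity they share a vertex. Exchanging their final parts gives $G(r,s-1)+G(r',s)\le G(r,s)+G(r',s-1)$.
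\qed
\end{proof}

Any optimal $r$ in (\ref{eq:out}) has $\Phi(r,s)\ge0$. Hence it satisfies $s-r\le\rho(s)$, and so $B(s)\le\rho(s)$.

\begin{lemma}\label{lem:delay}
(a) A vehicle has expected delay at most $\E B/\eps$, and its delay exceeds $d$ with probability at most $\Pr(\rho>d)/\eps$.

(b) Let $0<\delta<1$, and suppose that $\Pr(\Phi(0,n)>-\delta n)\le\xi<\delta/4$. Then $\rho$ is almost surely finite, and $\Pr(\rho>3n/\delta)\le4\xi/\delta$.
\end{lemma}

\begin{proof}
(a) The mean of $B(0)$ is the sum over $d\ge0$ of the probability that there is a vehicle with initial level $-d$ and delay more than $d$. By stationarity this is the arrival rate times the expected delay. Next, if a vehicle with initial level $s$ has delay more than $d$, then $B(s+d)>a(s,s+d)$, because vehicles do not overtake. The optimal $r$ in (\ref{eq:out}) is then less than $s$, so $\rho(s+d)>d$.

(b) Going back from level $0$, cut the levels into windows of length $n$. Call a window bad if its excess is above $-\delta n$. Suppose that at most $\delta j/4$ of the first $j$ windows are bad. Then an interval made of these windows and part of the next has excess less than
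\[
-\delta nj+2n\cdot\delta j/4+n,
\]
which is at most $0$ when $j\ge2/\delta$. By (F2), the supposition holds for all $j$ with probability at least $1-4\xi/\delta$. By the ergodic theorem, it almost surely holds for all large $j$.
\qed
\end{proof}

\section{Maximum Delay}\label{sec:max}

Our first placement has a single parameter $K$.
\begin{description}
\item[Comb Placement:] The horizontal lanes yield to the $K$ westernmost vertical lanes, called the \emph{comb}. Every other vertical lane yields to all horizontal lanes.
\end{description}

\begin{theorem}\label{thm:comb}
There are constants $c_0$ and $C$, depending only on $\eps$, with the following property. Consider one-way highways with rates satisfying (\ref{eq:rates}) and $b\ge c_0$, under the comb placement with $K\ge C\log m$. In the steady state, each vehicle has delay at most $CK$ with probability at least $1-e^{-K/C}$.
\end{theorem}

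Given $T\ge m$, take $K=\lceil 4C\ln T\rceil$. By a union bound, with probability at least $1-1/T$ all the vehicles due in $T$ consecutive steps have delay $O(\log T)$. By Proposition~\ref{prop:base}(b), a scheduler that knows all arrivals in advance can do better by only a constant factor.

\subsection{Synchronization by Cross Traffic}

The lanes of the comb are undisturbed, so every horizontal lane meets the same obstacles, and these are independent with probability $q$ each. We first show that a horizontal lane has short reach.

\begin{lemma}\label{lem:raw}
There is an integer constant $c_0$ with the following property. Suppose that $b\ge c_0$ and that a horizontal lane yields only to undisturbed lanes, at most $K$ of them. Then for $n\ge c_0K$,
\[
\Pr\bigl(\Phi(0,n)>-\eps n/4\bigr)\le2e^{-\eps^2n/16}.
\]
In particular, $\Pr(\rho\ge R)=O(e^{-\eps^2R/16})$ for $R\ge c_0K$.
\end{lemma}

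\begin{proof}
Given a chain in $(0,n]$, assign to each level the lane of the last obstacle of the chain at or before that level, or the first lane if there is none. By (\ref{eq:chain}), this sequence moves backward by at most $n/b$ lanes in total, and hence forward by at most $K+n/b$. It is described by a word with $n$ symbols ``next level'' and $j\le3n/c_0$ symbols ``one lane forward'' or ``one lane back.'' The number of such words is
\[
\sum_{j\le3n/c_0}\binom{n+j}{j}2^j~\le~e^{\eps^2n/16}
\]
if $c_0$ is large enough. By (F1), a fixed sequence meets more than $(q+\eps/4)n$ obstacles with probability at most $e^{-\eps^2n/8}$. Likewise, $a(0,n)>(p+\eps/2)n$ with probability at most $e^{-\eps^2n/2}$. The first claim now follows from (\ref{eq:rates}), and the second by summing over $n\ge R$.
\qed
\end{proof}

The next lemma shows that all lanes of short reach leave the comb within one common set of levels. This set leaves free strictly more than the fraction $q$ of levels that a vertical lane needs.

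\begin{lemma}\label{lem:sync}
For each integer $c\ge1$ there is $\delta=\delta(\eps,c)>0$ with the following property. Let the obstacles come from $K\ge2$ undisturbed vertical lanes, let $R=cK$, and let
\[
\Gamma=\{s\in(0,R] : G(r,s)>G(r,s-1)\text{ for some } r\in[-R,s)\}.
\]
(a) If a lane with these obstacles has reach less than $R$ at all levels of $[0,R)$, then its output in $(0,R]$ is contained in $\Gamma$.

(b) $\Pr\bigl(|\Gamma|>(1-q-3\delta)R\bigr)\le e^{-\delta^2R/4}$.
\end{lemma}

\begin{proof}
(a) Let $s\in(0,R]$ belong to the output, and let $r$ be optimal for $h(s-1)$. Then $r\ge-R$, and $1=h(s)-h(s-1)\le G(r,s)-G(r,s-1)$.

(b) By (\ref{eq:monge}) we may always take $r=-R$ in the definition of $\Gamma$. Hence
\[
|\Gamma|=G(-R,R)-G(-R,0).
\]
Put $f(n)=\E L(0,n)-qn$, so that $\E|\Gamma|=(1-q)R-(f(2R)-f(R))$. Taking expectations in (\ref{eq:monge}) with $r'=r+1$ shows that $f$ is concave. Clearly $f(n)\le n$.

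To bound $f$ from below, group the lanes into $\lfloor K/2\rfloor$ consecutive pairs, and take equally many consecutive intervals of $j=\lceil(9c/\gamma)^2\rceil$ levels. In the $i$th interval, collect the obstacles of whichever lane of the $i$th pair has more. The result is a chain. With $N=j\lfloor K/2\rfloor$, (F3) gives
\[
f(N)~\ge~\gamma\sqrt j\,\lfloor K/2\rfloor~\ge~3R.
\]
In particular $N\ge3R$, and by concavity
\[
\frac{f(2R)-f(R)}{R}~\ge~\frac{f(N)-f(2R)}{N-2R}~\ge~\frac{R}{jK}~=~\frac cj.
\]
Set $\delta=c/(4j)$, so that $\E|\Gamma|\le(1-q-4\delta)R$. Changing the obstacles at one of the $2R$ relevant levels changes $|\Gamma|$ by at most $2$, and (F1) completes the proof.
\qed
\end{proof}

\subsection{Intersection Between One-Way Highways}\label{sec:oneway}

\begin{lemma}\label{lem:second}
Let $b\ge c_0$, $K\ge2$, $R=c_0K$ and $\delta=\delta(\eps,c_0)$. Suppose that $M$ horizontal lanes yield only to a comb of $K$ lanes, and that a vertical lane east of the comb yields only to these $M$ lanes. Then, for the vertical lane,
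\[
\Pr\bigl(\Phi(0,R)>-2\delta R\bigr)~\le~O(M)\,e^{-\Omega(K)}.
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:raw} and~\ref{lem:sync}(b) and (F1), three things hold except with the stated probability. All $M$ lanes have reach less than $R$ throughout $[0,R)$, we have $|\Gamma|\le(1-q-3\delta)R$, and the vertical lane has $a(0,R)\le(q+\delta)R$. Horizontal vehicles never stop after the comb, so by Lemma~\ref{lem:sync}(a) all the obstacles of the vertical lane in $(0,R]$ have levels in $\Gamma$. A chain has at most one obstacle per level, and so $L(0,R)\le|\Gamma|$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:comb}]
Vehicles in the comb are never delayed. For horizontal vehicles, combine Lemmas~\ref{lem:raw} and~\ref{lem:delay}(a). For the other vertical vehicles, apply Lemma~\ref{lem:second} with $M=m$. If $C$ is large enough, its bound is $e^{-\Omega(K)}$ and is less than $\delta/4$, so both parts of Lemma~\ref{lem:delay} apply.
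\qed
\end{proof}

\subsection{Intersection Between Divided Highways}\label{sec:twoway}

Now allow all four directions. A \emph{carriageway} is a maximal group of consecutive parallel lanes with the same direction, so a divided highway has two. In each vertical carriageway, let the $K$ outermost lanes on either side form a comb. (If it has fewer than $2K$ lanes, all of them are comb lanes.) As before, the horizontal lanes yield to the comb lanes, and the other vertical lanes yield to the horizontal ones.

\begin{theorem}\label{thm:divided}
Suppose that there are at most $k$ horizontal and $k$ vertical carriageways, with rates satisfying (\ref{eq:rates}). There is $C=C(\eps,k)$ such that, if $K\ge C\log m$ and $b\ge CK$, then in the steady state of this placement each vehicle has delay at most $CK$ with probability at least $1-e^{-K/C}$.
\end{theorem}

\begin{proof}
Constants may now depend on $k$. Let $c=2kc_0$, $R=cK$, $\delta=\delta(\eps,c)$ and $J=\lceil k/\delta\rceil$. Choose $C$ large enough that $b\ge JR$. A horizontal lane yields to at most $2kK$ undisturbed lanes, and its obstacles are independent whatever their directions. By Lemma~\ref{lem:raw} it has $\Pr(\rho\ge R)\le e^{-\Omega(K)}$, which settles the horizontal vehicles.

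Fix a yielding vertical lane at position $x$, and a horizontal carriageway. Reflect the plane so that they run north and east. Let $G^*$ be the function $G$ for the western comb of the vertical lane's carriageway alone, and let $x_1$ be the first lane of that comb. Since this comb runs north, $G^*$ is the same for all eastbound lanes.

Suppose that an eastbound lane passes a vehicle through $x$ at level $s\in(0,R]$, and has $\rho(s-1)<R$. Take an optimal path for $h(x,s-1)$, starting at level $r$. Since $h(x,s-1)\le a(s-1)$, we have $\Phi(r,s-1)\ge0$. The path therefore spans fewer than $R\le b$ levels, and cannot return from one vertical lane to an earlier one. Let $r'$ be the level at which it first reaches $x_1$. From then on it uses obstacles of this comb only. Thus
\begin{align*}
h(x,s-1)&\ge h(x_1,r')+G^*(r',s-1),\\
h(x,s)&\le h(x_1,r')+G^*(r',s),
\end{align*}
and so $s$ belongs to the set $\Gamma$ of this comb.

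By Lemma~\ref{lem:sync}(b) and stationarity, the obstacles that one horizontal carriageway presents to the vertical lane occupy at most $(1-q-3\delta)R$ levels of any given window of length $R$, except with probability $O(m)e^{-\Omega(K)}$. A chain within $J$ consecutive windows cannot move backward, since $JR\le b$. Hence it changes carriageway in fewer than $k$ of the windows. Except with probability $O(m)e^{-\Omega(K)}$, the vertical lane therefore has
\[
\Phi(0,JR)~\le~(q+\delta)JR+(1-q-3\delta)JR+kR-JR~\le~-\delta JR.
\]
Lemma~\ref{lem:delay} completes the proof.
\qed
\end{proof}

\section{Bounded Expected Delay}\label{sec:mean}

We return to one-way highways. The comb charges each horizontal vehicle an expected delay of order $K$, and Theorem~\ref{thm:comb} lets $K$ grow with $m$ because among many lanes some always carry an unusual burst. To remove this cost, we use a comb of constant size to bring a much larger group of horizontal lanes into step. That group then acts as a filter for a still larger group of vertical lanes, and so on. Each filter is already almost compatible with the typical traffic that will cross it, and so the added delays have a finite sum.

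\subsection{The Staircase Placement}

Let $\kappa$ be a sufficiently large integer, depending only on $\eps$, and put
\[
K_1=\kappa^2,\qquad K_i=2^{\kappa4^i}\quad(i\ge2).
\]
Divide the vertical lanes, from west to east, into consecutive \emph{batches} numbered $1,3,5,\ldots$. Divide the horizontal lanes, from south to north, into batches $2,4,6,\ldots$. Batch $i$ has $K_i$ lanes.
\begin{description}
\item[Staircase Placement:] At every intersection, the lane with the higher batch number yields.
\end{description}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are constants $c_0$, $\kappa$ and $C$ with the following property. Consider one-way highways with any number of lanes, rates satisfying (\ref{eq:rates}), and block length $b\ge c_0$. In the steady state of the staircase placement, every vehicle has expected delay at most $C$.
\end{theorem}

A lane meets all its yield signs before any intersection at which it has the right of way, and its vehicles never stop after that. It therefore presents the same obstacles, namely its output, to every lane that yields to it. Let \emph{field} $i$ consist of the obstacles of batches $i,i-2,i-4,\ldots$, with field $0$ empty. These are exactly the obstacles met by batch $i+1$.

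A \emph{test lane} for field $i$ is an imaginary lane parallel to batch $i+1$. It has its own independent arrivals, meets the obstacles of field $i$, and affects no other lane. We write $L_i$, $G_i$, $\Phi_i$, $B_i$ and $\rho_i$ for its quantities, and $X_i$ for its output. Given batches $1,\ldots,i$, the lanes of batch $i+1$ are independent copies of this test lane.

It suffices to bound $\sup_i\E B_i$ when there are infinitely many lanes. To see this, let $i$ be the first batch that is incomplete in a finite crossing. The lanes of batches $1,\ldots,i$ behave as in the infinite crossing. Every other lane is perpendicular to batch $i$ and meets a subset of field $i$, so by (\ref{eq:out}) its mean backlog is at most $\E B_i$.

\subsection{A Batch as a Filter}

Let $U_i$ be the union of the outputs of batch $i$. For $i\ge3$, define the \emph{conflict probability}
\[
\theta_i=\Pr(0\in X_{i-2}\cap U_i).
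\]
It measures how often a lane that has crossed field $i-2$ is on a collision course with any lane of batch $i$. In this subsection we assume that $\rho_1,\ldots,\rho_{i-1}$ are almost surely finite, so that batches $1,\ldots,i$ are defined.

\begin{lemma}\label{lem:filter}
For $i\ge3$ and every integer $w\ge1$,
\[
\theta_i~\le~\frac{w^2+1}{\sqrt{K_{i-1}}}+K_i\Pr(\rho_{i-1}>w).
\]
\end{lemma}

\begin{proof}
Write $K=K_{i-1}$, and call the last $\sqrt K$ lanes of batch $i-1$ its \emph{tail}. Given the earlier batches, $X_{i-2}$ and the outputs of the tail lanes contain level $0$ independently, with a common probability $\pi$. The probability that $X_{i-2}$ contains $0$ and no tail lane does is $\E[\pi(1-\pi)^{\sqrt K}]\le1/\sqrt K$. The probability that some lane of batch $i$ has $\rho(-1)>w$ is at most $K_i\Pr(\rho_{i-1}>w)$.

It remains to bound the probability that a tail lane has an obstacle at level $0$, and yet some lane of batch $i$ with $\rho(-1)\le w$ has $0$ in its output. Let $L$ and $G$ refer to field $i-1$, and let $L'$ and $G'$ refer to this field without the tail. Every chain in $(r,-1]$ that avoids the tail can be extended by the obstacle at level $0$. Hence $G(r,0)\le G'(r,-1)$. Taking $r$ optimal for $h(-1)$ in the lane of batch $i$, we get
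\[
a(r)+G(r,-1)+1~=~h(0)~\le~a(r)+G'(r,-1).
\]
Thus $L(r,-1)>L'(r,-1)$ for some $r\in[-1-w,-2]$. This event no longer refers to batch $i$.

Fix such an $r$. Delete $\sqrt K$ lanes of batch $i-1$, chosen uniformly at random, and slide the remaining lanes of the batch upstream to close the gaps. The lanes of the batch are exchangeable given the earlier batches, and they are equally spaced. So the result is distributed as the field without the tail. Sliding preserves the order of the lanes and increases no distance, so the surviving obstacles of a longest chain still form a chain. Each obstacle is deleted with probability at most $1/\sqrt K$. Therefore
\[
\Pr\bigl(L(r,-1)>L'(r,-1)\bigr)~\le~\E L(r,-1)-\E L'(r,-1)~\le~\frac{w}{\sqrt K}.
\]
Summing over the $w$ values of $r$ proves the lemma.
\qed
\end{proof}

We say that field $i$ has \emph{slack at scale} $\ell$ if $\E\Phi_i(0,\ell)\le-1$. The next lemma will supply slack. Its idea is that a field which passes random arrivals with little backlog must have room for their upward fluctuations.

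\begin{lemma}\label{lem:slack}
Let $i\ge3$, and give the test lanes for fields $i-2$ and $i$ the same arrivals.

(a) If $X_{i-2}\cap U_i$ has no level in $(r,s]$, then $\Phi_i(r,s)\le B_{i-2}(s)$.

(b) For every integer $\ell\ge1$, we have $\E\Phi_i(0,\ell)\le2\E B_{i-2}+2\ell^2\theta_i-\gamma\sqrt\ell$.
\end{lemma}

\begin{proof}
(a) Let $h$ describe the test lane for field $i-2$. By Lemma~\ref{lem:path}, $h$ increases along each arc by at most the cost of that arc in field $i-2$. Batch $i$ lies beyond this field, so $h(x,s')=h(x,s'-1)$ at every obstacle $(x,s')$ of batch $i$ with $s'\in(r,s]$. Between levels $r$ and $s$, the same inequality therefore holds for the costs of field $i$. Summing along a cheapest path gives $h(s)\le a(r)+G_i(r,s)$, which is the claim.

(b) Take two independent test lanes for field $i-2$, with arrivals $a,a'$ and backlogs $B,B'$. Except with probability $2\ell\theta_i$, both outputs avoid $U_i$ in $(0,\ell]$. In that case (a) gives
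\[
\max\bigl(a(0,\ell),a'(0,\ell)\bigr)-G_i(0,\ell)~\le~B(\ell)+B'(\ell).
\]
Otherwise the left side is at most $\ell$. By (F3), its mean is at least $\E\Phi_i(0,\ell)+\gamma\sqrt\ell$.
\qed
\end{proof}

\subsection{From Slack to Short Reach}

The obstacles of later fields are not independent, but we show that their dependence has short range. Call an output \emph{$(w,\lambda)$-local} if, for each $s$, the indicator that it contains $s$ agrees, except with probability $e^{-\lambda}$, with a $0/1$ function of the arrivals of all lanes at levels in $(s-w,s]$.

Put $\lambda_i=\kappa4^{i+2}$. We take $\kappa$ large enough that
\begin{equation}\label{eq:growth}
(\kappa^{101}\lambda)^{6i}~\le~e^{\lambda/10^4}\qquad\text{for all } i\ge1 \text{ and } \lambda\ge\lambda_i.
\end{equation}
This is possible because the worst case is $\lambda=\lambda_i$, where the logarithm of the left side is $O(i^2+i\log\kappa)$. Note also that field $i$ involves at most $2K_i$ lanes, and that $K_i\le e^{\lambda_i/16}$.

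\begin{lemma}\label{lem:local}
Suppose that each of the fields $1,\ldots,i$ has slack at some scale at most $\ell$, where $\ell\le\kappa^{101}$. Let $\lambda\ge\lambda_i$ and $w=(\ell\lambda)^{6i}$. Then $X_i$ is $(w,\lambda)$-local, and
\[
\E\bigl[\rho_i\,;\,\rho_i>w/2\bigr]~\le~e^{-\lambda}/4 .
\]
\end{lemma}

\begin{proof}
We use induction on $i$. The output $X_0$ consists of the arrivals themselves, so it is $(1,\lambda)$-local for every $\lambda$.

Let $n>w/2$ be an integer, and define $\mu\ge\lambda$ by $n=(\ell\mu)^{6i}/2$. Every lane of field $i$ is a copy of a test lane for an earlier field. Its output is therefore $(v,2\mu)$-local, with $v=(2\ell\mu)^{6(i-1)}$. Since $\mu\ge4^i$,
\begin{equation}\label{eq:ratio}
n/v~\ge~(\ell\mu)^6\,2^{-6i}~\ge~\ell^6\mu^3 .
\end{equation}
Replace the obstacles in $(-n,0]$ by their local versions. This changes anything with probability at most $2K_ine^{-2\mu}$, which is less than $1/(4\ell)$ by (\ref{eq:growth}).

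Cut the interval into windows whose length is the scale at which field $i$ has slack, leaving a remainder shorter than $\ell$. After the replacement, the excess of each window lies in $[-\ell,\ell]$ and has mean at most $-1/2$. If the excess of the whole interval is nonnegative, then by subadditivity the window excesses sum to at least $-\ell$. There are more than $4\ell$ windows, so their average is at least $-1/4$.

Split the windows into $\lceil v\rceil+1$ residue classes. Within a class the excesses are independent, and each class has at least $n/(12\ell v)\ge\ell^5\mu^3/12$ members. By (F1), a class has average at least $-1/4$ with probability at most $e^{-\mu^3/384}\le e^{-2\mu}$. Altogether,
\[
\Pr\bigl(\Phi_i(-n,0)\ge0\bigr)~\le~3K_in\,e^{-2\mu}~\le~\frac{e^{-\lambda}}{8n^3},
\]
where the last step uses $24K_in^4\le e^{\mu}$. It follows that $\rho_i$ is almost surely finite. Multiplying by $n$ and summing gives the bound on its tail.

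Unless $\rho_i(s)$ or $\rho_i(s-1)$ exceeds $w/2$, formula (\ref{eq:out}) determines whether $s\in X_i$ from the arrivals and obstacles at levels in $(s-1-w/2,s]$. Replace these obstacles by their $(v,2\lambda)$-local versions, where now $v=(2\ell\lambda)^{6(i-1)}$. As in (\ref{eq:ratio}), $v\le w/4$. The result depends only on arrivals at levels in $(s-w,s]$, and it is wrong with probability at most $e^{-\lambda}/2+2K_iwe^{-2\lambda}\le e^{-\lambda}$.
\qed
\end{proof}

\subsection{Steady-State Analysis of the Staircase}

The three lemmas feed one another. Short reach in field $i-1$ makes conflicts with batch $i$ rare. Rare conflicts give field $i$ slack, and slack gives it short reach.

\begin{proof}[of Theorem~\ref{thm:main}]
We begin with the first two fields. Batch $1$ is a comb of $\kappa^2$ lanes. Let $R=c_0\kappa^2\le\kappa^3$. Lemma~\ref{lem:raw}, and Lemma~\ref{lem:second} with $M=K_2=2^{16\kappa}$, give
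\begin{align*}
\Pr\bigl(\Phi_1(0,R)>-\eps R/4\bigr)&\le 2e^{-\Omega(\kappa^2)},\\
\Pr\bigl(\Phi_2(0,R)>-2\delta R\bigr)&\le O(2^{16\kappa})\,e^{-\Omega(\kappa^2)}.
\end{align*}
Both excesses are at most $R$, so for large $\kappa$ both fields have slack at scale $R$. Put $D=\kappa^{50}$. Lemma~\ref{lem:local}, with $\ell=\kappa^3$ and $\lambda=\lambda_2=256\kappa$, gives
\[
\E B_i~\le~\E\rho_i~\le~(256\kappa^4)^{12}~\le~D-1\qquad(i=1,2).
\]

From now on let $\ell=\kappa^{101}$, so that $\gamma\sqrt\ell\ge2D+2$ for large $\kappa$. Let $w_i=(\ell\lambda_i)^{6i}$. For $i\ge3$, (\ref{eq:growth}) gives
\[
\ell~\le~w_{i-1}~\le~w_i~\le~K_{i-1}^{1/100}.
\]
We show by induction on $i\ge3$ that field $i$ has slack at scale $\ell$, and that
\begin{equation}\label{eq:step}
\E B_i~\le~\E B_{i-2}+2^{-i}.
\end{equation}

Suppose that this holds for the smaller indices, so that $\E B_{i-2}\le D$. Lemma~\ref{lem:local} applies to field $i-1$ and gives $\Pr(\rho_{i-1}>w_{i-1})\le e^{-\lambda_{i-1}}\le K_i^{-4}$. By Lemma~\ref{lem:filter},
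\[
\theta_i~\le~\frac{w_{i-1}^2+1}{\sqrt{K_{i-1}}}+K_i^{-3}~\le~K_{i-1}^{-1/3}.
\]
In particular $2\ell^2\theta_i\le1$, and Lemma~\ref{lem:slack}(b) gives
\[
\E\Phi_i(0,\ell)~\le~2D+1-(2D+2)~=~-1.
\]
So field $i$ has slack, and Lemma~\ref{lem:local} applies to it as well.

Give the test lanes for fields $i-2$ and $i$ the same arrivals. If $\rho_i(0)\le w_i$ and $X_{i-2}$ avoids $U_i$ in $(-w_i,0]$, then $B_i(0)\le B_{i-2}(0)$ by (\ref{eq:out}) and Lemma~\ref{lem:slack}(a). The second condition fails with probability at most $w_i\theta_i$, and we always have $B_i(0)\le\rho_i(0)$. Therefore
\begin{align*}
\E B_i&\le\E B_{i-2}+w_i^2\theta_i+\E\bigl[\rho_i\,;\,\rho_i>w_i\bigr]\\
&\le\E B_{i-2}+K_{i-1}^{-1/4}+e^{-\lambda_i},
\end{align*}
which proves (\ref{eq:step}).

It follows that $\E B_i\le D$ for every $i$. By Lemma~\ref{lem:delay}(a), every vehicle has expected delay at most $D/\eps$.
\qed
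\end{proof}

\end{document}
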